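# A Short Proof of the State Bound for Model Chasing in Unknown Linear Time-Varying Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yu, Gupta, and Wierman control an unknown linear time-varying (LTV) system by selecting a model with the functional Steiner point and applying that model's linear quadratic regulator (LQR). For bounded adversarial disturbances, a known polytope of stabilizable models, and an exactly computed Steiner point, their main theorem bounds the state in terms of the variation of the true model. We give a short proof of this theorem, for the same algorithm and assumptions, with explicit constants. One telescoping sum of Bellman inequalities replaces all perturbation theory for Riccati and Lyapunov equations, and the theorem follows from a scalar recursion.

## I. Introduction

A controller that learns a changing plant always acts on a model that is at least one step old. Whether it can still keep the state bounded is a basic question in learning-based control. We study this question for the system

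$$x_{t+1}=A_tx_t+B_tu_t+w_t, \tag{1}$$

with state $x_t\in\mathbb R^n$, input $u_t\in\mathbb R^m$, and a bounded disturbance $w_t$ that an adversary may choose. The matrices $\theta_t=[A_t\ B_t]$ are never revealed to the controller.

For **known dynamics**, stability under slow variation is classically proved by freezing time and following the Lyapunov function of the frozen system [2]. Conditions on total variation cover both drift and switching [3]. For **unknown dynamics**, adaptive controllers based on projection estimators also tolerate slow variation [4]. Another approach selects models consistent with the data by convex body chasing (CBC), which Ho, Le, Doyle, and Yue [5] introduced for time-invariant systems.

Yu, Gupta, and Wierman [1] extended the CBC approach to (1) using Sellke's functional Steiner point [6]. Their state bound [1, Theorem 1] gives bounded-input-bounded-output (BIBO) stability when the model changes rarely or slowly. Its proof uses two LQR perturbation results of Simchowitz and Foster [7], a sensitivity bound for the Lyapunov equation, and separate treatment of small and large model updates. We know of no other proof of that theorem. The closest later analysis, by Bartos et al. [8], proves $\ell^2$ stability for a different estimator on a sufficiently small parameter set. It uses the LQR value as a Lyapunov function, as we do, and controls its variation through Jacobians of the Riccati solution.

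This paper proves the theorem of [1] from two short lemmas. As in [1], the disturbances are bounded, the models lie in a known polytope of stabilizable systems, and the Steiner point is exact. Lemma 1 bounds the movement of the selected models. Lemma 2, the main simplification, is a single inequality between the LQR values of any two models in the polytope. It accounts for the outdated gain, the change of Lyapunov function, and the uniformity of the constants. The only control theory we import is the textbook solution of the LQR problem. The statement printed in [1] omits a term that is needed at $t=1$, and we restore it (Remark 1).

**Notation.** The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. We identify $\mathbb R^{n\times(n+m)}$, equipped with the Frobenius norm $\|\cdot\|_F$, with Euclidean space of dimension $d=n(n+m)$. For a stacked vector $z=(x,u)$ and $\theta=[A\ B]$, we have $\theta z=Ax+Bu$. Empty sums are zero.

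## II. Preliminaries

We recall the setting of [1] and the definitions on which its algorithm is built.

### A. Stability and model assumptions

**Assumption 1.** A known constant $W$ satisfies $\|w_t\|_\infty\le W$ for every $t\ge0$.

**Assumption 2.** Every $\theta_t$ lies in a known compact convex polytope $\Theta$. Each $\theta\in\Theta$ is stabilizable and satisfies $\|\theta\|\le\kappa$, where $\kappa>0$.

Let $D$ be the diameter of $\Theta$ in the Frobenius norm. Fix cost matrices $Q,R\succ0$. Multiplying both by a positive scalar changes no LQR gain, so we normalize them to satisfy $Q,R\succeq I$. The stage cost then obeys

$$\ell(z):=x^\top Qx+u^\top Ru\ge\|z\|^2 .$$

We use the standard solution of the LQR problem [9]. For a stabilizable model $\theta$, let $V_\theta(x)$ be the least total cost $\sum_{k\ge0}\ell(z_k)$ of a disturbance-free trajectory of $\theta$ starting at $x$. Then $V_\theta(x)=x^\top P_\theta x$ for a symmetric matrix $P_\theta$, and a linear feedback $u=K_\theta x$ attains this cost. The definition of $V_\theta$ gives

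$$\|x\|^2\le V_\theta(x)\le\ell(z)+V_\theta(\theta z)\qquad\text{for every }z=(x,u). \tag{2}$$

The second inequality is the *Bellman inequality*.

### B. Convex body chasing

In CBC, a player starts at $q_0\in\mathbb R^d$ and must visit nonempty compact convex sets $\mathcal K_1,\mathcal K_2,\ldots$ as they are revealed, while moving as little as possible. Put $\mathcal K_0=\{q_0\}$.

**Definition 1 (Work function).** For $t\ge0$ and $y\in\mathbb R^d$,

$$\omega_t(y)=\min_{q_s\in\mathcal K_s,\ 0\le s\le t}\Big\{\sum_{s=1}^t\|q_s-q_{s-1}\|_F+\|y-q_t\|_F\Big\}.$$

**Definition 2 (Functional Steiner point [6]).** For $\|v\|_F\le1$, let $\omega_t^*(v)=\inf_y\{\omega_t(y)-\langle y,v\rangle\}$. With $v$ uniform on the unit sphere of $\mathbb R^d$, set

$$\mathsf{st}(\omega_t)=-d\,\mathbb E\big[\omega_t^*(v)\,v\big]. \tag{3}$$

Sellke [6] showed that this point is well defined and that

$$\mathsf{st}(\omega_t)\in\mathcal K_t. \tag{4}$$

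This fact is quoted in [1]. For completeness, Appendix C proves it.

## III. Main Results

Algorithm 1 is the controller of [1]. We analyze it with the exact point (3), as the proof in [1] does. Neither proof covers the sampling approximation of (3) that [1] proposes for computation.

> **Algorithm 1 (Yu, Gupta, and Wierman).** Choose $\hat\theta_0\in\Theta$, apply $u_0=0$, and observe $x_1$. For $t=1,2,\ldots$:
>
> 1. Apply $u_t=K_{\hat\theta_{t-1}}x_t$ and observe $x_{t+1}$.
> 2. With $z_t=(x_t,u_t)$, form $\mathcal P_t=\{\theta\in\Theta:\|x_{t+1}-\theta z_t\|_\infty\le W\}$.
> 3. Select $\hat\theta_t=\mathsf{st}(\omega_t)$, where $\omega_t$ is the work function of $\mathcal P_1,\ldots,\mathcal P_t$ with $q_0=\hat\theta_0$.

Each $\mathcal P_t$ is compact and convex. It contains $\theta_t$ by Assumptions 1 and 2, and it contains $\hat\theta_t$ by (4). Also $\hat\theta_0=\mathsf{st}(\omega_0)$ by (4). For $0\le s\le t$, write

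$$\Delta_{[s,t]}=\sum_{\tau=s+1}^t\|\theta_\tau-\theta_{\tau-1}\|_F,\qquad \hat\Delta_{[s,t]}=\sum_{\tau=s+1}^t\|\hat\theta_\tau-\hat\theta_{\tau-1}\|_F .$$

### A. Stability Analysis

Assumptions 1 and 2 are in force throughout. The first lemma is a variant of [1, Lemma 1] that compares the selected models directly with the true ones.

**Lemma 1 (Movement on an interval).** For all $0\le s\le t$, Algorithm 1 satisfies

$$\hat\Delta_{[s,t]}\le d\,\big(2D+\Delta_{[s,t]}\big).$$

*Proof.* See Appendix A.

The second lemma bounds the cost of applying the gain of one model to another model for one step. The two models need not be close.

**Lemma 2 (Change of model).** For all $\theta,\theta'\in\Theta$ and $x\in\mathbb R^n$, the vector $z=(x,K_\theta x)$ satisfies

$$\ell(z)+V_{\theta'}(\theta'z)\le\big(1+2\kappa\|P_{\theta'}\|\,\|\theta'-\theta\|\big)\,V_\theta(x). \tag{5}$$

Moreover, $p:=\sup_{\theta\in\Theta}\|P_\theta\|$ is finite.

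*Proof.* See Appendix B.

By (2), $p\ge1$. Define

$$\rho_L=\Big(1-\frac1{2p}\Big)^{1/2}\in(0,1),\qquad c_2=e^{2\kappa pd},\qquad c_0=\sqrt{np}\;c_2^{2D},\qquad c_1=4c_0 .$$

**Theorem 1 (BIBO Stability [1]).** Let Assumptions 1 and 2 hold, and let $x_0=0$. Under Algorithm 1, the state of (1) satisfies, for every $t\ge0$,

$$\|x_t\|\le Wc_0\sum_{s=0}^{t-1}c_2^{\Delta_{[s,t-1]}}\rho_L^{\,t-1-s}. \tag{6}$$

Consequently, for every $t\ne1$,

$$\|x_t\|\le Wc_1\sum_{s=0}^{t-2}c_2^{\Delta_{[s,t-1]}}\rho_L^{\,t-s}. \tag{7}$$

*Proof.* For $t\ge1$, put

$$r_t=V_{\hat\theta_{t-1}}(x_t)^{1/2},\qquad \delta_t=\|\hat\theta_t-\hat\theta_{t-1}\|_F .$$

Apply (5) with $\theta=\hat\theta_{t-1}$, $\theta'=\hat\theta_t$, and $z=z_t$. Since $\ell(z_t)\ge\|x_t\|^2\ge r_t^2/p$ and $\rho_L^2\ge1/2$,

$$V_{\hat\theta_t}(\hat\theta_tz_t)\le\Big(1-\frac1p+2\kappa p\,\delta_t\Big)r_t^2\le\rho_L^2(1+4\kappa p\,\delta_t)\,r_t^2\le\rho_L^2e^{4\kappa p\delta_t}r_t^2 .$$

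Because $\hat\theta_t\in\mathcal P_t$, we have $\|x_{t+1}-\hat\theta_tz_t\|\le\sqrt n\,W$. The triangle inequality for the norm $V_{\hat\theta_t}(\cdot)^{1/2}$ therefore gives

$$r_{t+1}\le\rho_L\,e^{2\kappa p\delta_t}\,r_t+\sqrt{np}\,W. \tag{8}$$

Also $r_1\le\sqrt{np}\,W$, since $x_1=w_0$. Iterating (8), we obtain

$$\|x_t\|\le r_t\le\sqrt{np}\,W\sum_{s=0}^{t-1}e^{2\kappa p\hat\Delta_{[s,t-1]}}\rho_L^{\,t-1-s},$$

and Lemma 1 turns this into (6).

For $t\ge2$, the last summand in (6) equals $1$ and the preceding one is at least $\rho_L$. Dropping the last summand thus costs a factor of at most $1+\rho_L^{-1}$. Since $(1+\rho_L^{-1})\rho_L^{-1}\le2+\sqrt2<4$, (7) follows. Both bounds are trivial at $t=0$. ∎

**Remark 1.** Inequality (7) is the bound printed in [1, Theorem 1]. At $t=1$ its sum is empty while $x_1=w_0$, so it cannot hold in general at that time. The last display in the appendix of [1] includes the missing term and agrees with (6) up to the values of the constants.

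**Remark 2.** The convention $x_0=0$ is that of [1]. For arbitrary $x_0$, only the estimate of $r_1$ changes, through $\|x_1\|\le\kappa\|x_0\|+\sqrt n\,W$. For $t\ge1$, it suffices to add $\kappa c_0\|x_0\|\,c_2^{\Delta_{[0,t-1]}}\rho_L^{t-1}$ to the right side of (6).

Both stability corollaries of [1] follow from a variation condition familiar in adaptive control [4].

**Corollary 1 (Bounded variation and slow drift).** In the setting of Theorem 1, let $M,\delta\ge0$ with $\rho_Lc_2^\delta<1$. Suppose that $\Delta_{[s,t]}\le M+\delta(t-s)$ whenever $0\le s\le t\le T$. Then

$$\max_{t\le T}\|x_t\|\le\frac{Wc_0\,c_2^M}{1-\rho_Lc_2^\delta}.$$

*Proof.* The sum in (6) is at most $c_2^M\sum_{k\ge0}(\rho_Lc_2^\delta)^k$. ∎

The choice $\delta=0$ covers bounded total variation. The choice $M=0$ and $\delta=T^{\alpha-1}$, with $\alpha\in(0,1)$ and $T$ large, covers the sublinear case of [1].

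### B. Relation to earlier arguments

The table shows what replaces each part of the original proof.

| Task | In [1] | Here |
|---|---|---|
| Movement of the selected models | Exchange argument between two offline optimal paths (Lemma 1 there) | Extend one path by the true models |
| Outdated gain | Perturbation theorem from [7] (Lemma 4 there) | Inequality (5) |
| Change of Lyapunov function | Gain perturbation and Lyapunov sensitivity (Lemmas 3, 5, 6 there) | Inequality (5) |
| Uniform constants on $\Theta$ | Jordan-form estimate (Lemma 2 there) and LQR stability margins | Inequality (5) and compactness |
| State bound | Three-factor estimate of matrix products, with a count of large updates | Recursion (8) |

One could also shorten the original proof by quoting regularity of the Riccati solution [7], [8], [10], but that would move the work into a citation. Our proof needs no such result, and it never compares two gains.

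Several ideas are borrowed. The plan of combining consistency with a movement bound on intervals is from [1]. The telescoping of conjugates in Appendix A is Sellke's [6], and [1] applies it to intervals. Summing Bellman relations along a trajectory, as in Appendix B, is the device behind simulation lemmas in reinforcement learning [11] and relaxed dynamic programming [12]. The left side of (5) is the Q-function of $\theta'$, which Rantzer [13] also uses to analyze certainty-equivalent control. Our contribution is the observation that (5) supplies all the control estimates the theorem needs.

## IV. Concluding remarks

For bounded disturbances and a known polytope of stabilizable models, the state bound of [1] follows from two telescoping sums and a scalar recursion. Recursion (8) uses only $\hat\theta_t\in\mathcal P_t$, so it holds for every consistent selection rule. A guarantee for a sampled or finite-memory consistent selector would therefore require only a counterpart of Lemma 1. We leave that question open.

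## References

[1] J. Yu, V. Gupta, and A. Wierman, "Online adversarial stabilization of unknown linear time-varying systems," arXiv:2304.02878, 2023.

[2] C. A. Desoer, "Slowly varying discrete system $x_{i+1}=A_ix_i$," *Electronics Letters*, vol. 6, 1970.

[3] X. Gao, D. Liberzon, J. Liu, and T. Başar, "Unified stability criteria for slowly time-varying and switched linear systems," *Automatica*, vol. 96, pp. 110–120, 2018.

[4] D. E. Miller, "Classical discrete-time adaptive control revisited: Exponential stabilization," arXiv:1705.01494, 2017.

[5] D. Ho, H. M. Le, J. C. Doyle, and Y. Yue, "Online robust control of nonlinear systems with large uncertainty," in *AISTATS*, 2021. arXiv:2103.11055.

[6] M. Sellke, "Chasing convex bodies optimally," in *SODA*, 2020. arXiv:1905.11968.

[7] M. Simchowitz and D. J. Foster, "Naive exploration is optimal for online LQR," in *ICML*, 2020.

[8] M. Bartos, J. Köhler, F. Dörfler, and M. N. Zeilinger, "Stability of certainty-equivalent adaptive LQR for linear systems with unknown time-varying parameters," arXiv:2511.08236, 2025.

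[9] B. D. O. Anderson and J. B. Moore, *Optimal Control: Linear Quadratic Methods*. Prentice Hall, 1990.

[10] M. M. Konstantinov, P. Hr. Petkov, and N. D. Christov, "Perturbation analysis of the discrete Riccati equation," *Kybernetika*, vol. 29, no. 1, pp. 18–29, 1993.

[11] M. Kearns and S. Singh, "Near-optimal reinforcement learning in polynomial time," *Machine Learning*, vol. 49, 2002.

[12] B. Lincoln and A. Rantzer, "Relaxing dynamic programming," *IEEE Transactions on Automatic Control*, vol. 51, no. 8, 2006.

[13] A. Rantzer, "Linear quadratic dual control," arXiv:2312.06014, 2023.

## Appendix

### A. Proof of Lemma 1

We may assume $s<t$. Take a path $q_0,\ldots,q_s$ attaining $\omega_s(y)$ and continue it with $\theta_{s+1},\ldots,\theta_t$. This is admissible because $\theta_\tau\in\mathcal P_\tau$. The first new step has length at most $D$, the others total at most $\Delta_{[s,t]}$, and $\|y-\theta_t\|_F\le\|y-q_s\|_F+D$. Hence

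$$\omega_t\le\omega_s+2D+\Delta_{[s,t]}\quad\text{pointwise.}$$

The triangle inequality also gives $\omega_{\tau-1}\le\omega_\tau$. Both inequalities pass to the conjugates on subtracting $\langle y,v\rangle$ and taking the infimum over $y$. In particular $\omega_\tau^*-\omega_{\tau-1}^*\ge0$, so (3) yields

$$\hat\Delta_{[s,t]}\le d\sum_{\tau=s+1}^t\mathbb E\big[\omega_\tau^*(v)-\omega_{\tau-1}^*(v)\big]=d\,\mathbb E\big[\omega_t^*(v)-\omega_s^*(v)\big]\le d\big(2D+\Delta_{[s,t]}\big).\qquad∎$$

### B. Proof of Lemma 2

Put $\varepsilon=2\kappa\|P_{\theta'}\|\,\|\theta'-\theta\|$. For every $\zeta\in\mathbb R^{n+m}$, a difference of squares gives

$$V_{\theta'}(\theta'\zeta)-V_{\theta'}(\theta\zeta)=\zeta^\top(\theta'-\theta)^\top P_{\theta'}(\theta'+\theta)\zeta\le\varepsilon\|\zeta\|^2\le\varepsilon\,\ell(\zeta). \tag{9}$$

Let $\zeta_0=z,\zeta_1,\zeta_2,\ldots$ be the state-input pairs of the optimal trajectory of $\theta$ from $x$. Then $\sum_k\ell(\zeta_k)=V_\theta(x)<\infty$, so $\zeta_k\to0$. The state component of $\zeta_{k+1}$ is $\theta\zeta_k$. By (9) and the Bellman inequality for $\theta'$,

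$$V_{\theta'}(\theta'\zeta_k)\le\varepsilon\,\ell(\zeta_k)+V_{\theta'}(\theta\zeta_k)\le\varepsilon\,\ell(\zeta_k)+\ell(\zeta_{k+1})+V_{\theta'}(\theta'\zeta_{k+1}).$$

Sum over $k\ge0$. The terms $V_{\theta'}(\theta'\zeta_k)$ telescope and tend to zero, leaving

$$V_{\theta'}(\theta'z)\le\varepsilon V_\theta(x)+V_\theta(x)-\ell(z).$$

This is (5).

By (2), the left side of (5) is at least $V_{\theta'}(x)$. Thus $\|P_{\theta'}\|\le(1+\varepsilon)\|P_\theta\|$, and dividing by $\|P_\theta\|\|P_{\theta'}\|$ gives

$$\frac1{\|P_\theta\|}-\frac1{\|P_{\theta'}\|}\le2\kappa\|\theta'-\theta\|.$$

The same holds with $\theta$ and $\theta'$ exchanged, so $\theta\mapsto1/\|P_\theta\|$ is continuous. It is positive on the compact set $\Theta$, so its minimum is positive and $p<\infty$. ∎

### C. Auxiliary result: proof of (4)

The argument follows [6]. For $\|v\|_F\le1$, the function $y\mapsto\|y-q_t\|_F-\langle y,v\rangle$ is minimized at $y=q_t$. Therefore

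$$\omega_t^*(v)=\min_{q_s\in\mathcal K_s,\ 0\le s\le t}\Big\{\sum_{s=1}^t\|q_s-q_{s-1}\|_F-\langle q_t,v\rangle\Big\}.$$

This is an attained minimum of affine functions of $v$ whose gradients lie in $-\mathcal K_t$. It is therefore finite, Lipschitz, and differentiable almost everywhere in the unit ball. At an interior point of differentiability, a minimizing affine function touches it from above, so $-\nabla\omega_t^*(v)\in\mathcal K_t$.

The area of the unit sphere is $d$ times the volume of the unit ball. By the divergence theorem, (3) is thus the average of $-\nabla\omega_t^*$ over the ball. This average lies in $\mathcal K_t$ because $\mathcal K_t$ is closed and convex. ∎
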